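# The price of never looking back: optimality of the EnKF among forward-only gradient estimators for deep norm-preserving networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any method that avoids back propagation can estimate gradients better than the Ensemble Kalman Filter (EnKF). In the competing methods, each layer knows its own weights, has unlimited memory and computing power, and reads every message sent so far. The layers send messages of $S$ bits in forward order during $p$ sweeps.

We consider fully connected networks of width $n$ and depth $L$ with random orthogonal weights, a norm-preserving activation, one input, and a scale-invariant loss. If $p\le\sqrt L/4$ and a message can hold one particle, we prove that the best expected squared cosine between the estimate and the input gradient is of order $\min\{1,pS/(n^2\log L)\}$. The EnKF attains this order, and it remains optimal within a factor $O(\log L)$ for all $p\le L/2$. When the layers may communicate in any order, constant alignment requires a backward chain through more than half of the layers or, on average, order $n^2$ bits per layer. For ReLU networks we prove the weaker bound $O(p^5S/n^2)$ on the expected squared cosine, for $p<L$ and $S\ge n$.

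## 1 Introduction

Neural networks are almost always trained with gradients obtained by back propagation [1]. The backward pass makes every layer keep its activations and wait for the layers above it. Some simulators and devices do not offer such a pass at all.

Building on work of Kovachki and Stuart [2], Haber, Lucka and Ruthotto [3] proposed to train with a resampled EnKF, which sends $k$ random particles forward and correlates them with the gradient of the loss. A recent convergence analysis of a related method is given in [4]. In dimension $n$, the EnKF direction has a squared cosine of about $k/n$ with the gradient, as do forward gradients [5]. Several methods try to do better by using the inside of the network, for example through local losses [6], gradient guesses [7], or a broadcast of the output error [8]. This raises the question whether the factor $k/n$ is a weakness of the EnKF or the true cost of giving up the backward pass.

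Existing results do not settle it. The study [9] compares particular algorithms. The lower bounds for transpose-free linear algebra [10, 11] treat the operator as a black box, whereas a layer can inspect and transpose its own weights. Lower bounds for pointer chasing [12, 13, 14] do allow arbitrary local computation. However, a layer in those problems is described by $O(n\log n)$ bits, so they cannot exclude a method that sends a few vectors per layer.

Here we answer the question for networks with random orthogonal weights and a norm-preserving activation, evaluated at one input with a scale-invariant loss. At distance $d\ge 2p$ from the output, every method with $p$ forward sweeps of $S$-bit messages has expected squared cosine
$$O\!\left(\frac1n+\frac{pS}{n^2\log(d/p)}\right).$$
A particle takes $O(n\log L)$ bits. The EnKF is therefore optimal up to a universal constant in the lower half of the network when $p\le\sqrt L/4$. The bound holds on average over the usual orthogonal initialization [15].

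The proof adds artificial messages that keep the conditional variance of each weight matrix spread over many directions. This idea comes from Girish, Sinha, Tal and Wu [16], and our messages are linear tilts as in stochastic localization [17]. To avoid losing powers of $p$ and $L$, we control the variance relative to the remaining uncertainty, pay for this with a log-determinant, and use orthogonality to charge each bit only once.

Sec. 2 defines the methods that we compare. Sec. 3 proves the main theorem and discusses its consequences. Sec. 4 treats arbitrary orders of communication and ReLU networks, and Sec. 5 lists what remains open.

## 2 The Ensemble Kalman Filter and other forward-only methods

As in [3], the objective is $\phi(\theta)=\mathcal D(F(\theta))$. The forward operator is $F(\theta)=x_L$, where
$$x_0=\theta\in\mathbb R^n,\qquad z_i=W_ix_{i-1},\qquad x_i=\sigma(z_i),\qquad i=1,\dots,L.$$
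With $J_i=\sigma'(z_i)W_i$, back propagation computes
$$g_L=\nabla\mathcal D(x_L),\qquad g_{i-1}=J_i^\top g_i .$$
Then $g_0=\nabla\phi(\theta)$, and the gradient with respect to $W_i$ is $G_i=\sigma'(z_i)^\top g_ix_{i-1}^\top$.

We measure an estimate by $\cos^2(\hat g,g)=(\hat g^\top g)^2/(|\hat g|^2|g|^2)$, taken to be zero if either vector vanishes. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The letters $c,C$ denote positive universal constants.

**Definition.** In a *layer-local method*, layer $i$ knows $W_i$. The loss, the input, all $z_i$ and $x_i$, and a random seed are public. The layers write bits on a shared board. The board and the public data determine who writes next, and each bit is an arbitrary measurable function of these and of the writer's weights. The final estimates $\hat g_i$ and $\hat G_i$ may depend on the board, the public data, and $W_1,\dots,W_i$.

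The method is *forward-only with parameters $(p,S)$* if it consists of $p$ sweeps, in each of which layers $1,2,\dots,L$ write $S$ bits each, in this order.

Algorithm 1 is the EnKF in this form. For $i=0$ it returns, up to scaling and rounding, the direction $\Omega Q^\top\nabla\mathcal D$ of [3, Algorithm 1] with $H=I$ and infinitesimal Rademacher perturbations. For $i>0$ it perturbs activations, as in [6].

> **Algorithm 1** (EnKF with $k$ particles per sweep)
>
> 1. In each of the $p$ sweeps, draw $k$ independent particles $\omega_0$ uniformly from $\{\pm n^{-1/2}\}^n$.
> 2. For each particle, layer $i$ computes $J_i\omega_{i-1}$. It rounds each entry, independently and without bias, to a neighboring multiple of $1/(L\sqrt n)$, and writes the result $\omega_i$.
> 3. Return $\hat g_i=\frac{n}{pk}\sum\omega_i\,(\omega_L^\top g_L)$, where the sum runs over all $pk$ particles.

If the $J_i$ are orthogonal, then $|\omega_i|\le1+i/L\le2$. The grid cells centered at such points lie in the ball of radius $5/2$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $\omega_i$ has at most $(11L)^n$ possible values, and a particle takes $nw$ bits, where
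$$w=\lceil\log_2(11L)\rceil .$$

## 3 Optimality of the EnKF and comparison to existing methods

We work under three assumptions.

- **A1:** We have $n\ge3$, the input $\theta\ne0$ is fixed, and $W_1,\dots,W_L$ are independent and Haar distributed on $O(n)$.
- **A2:** The activation is continuous, and $\mathbb R^n$ is a finite union of polyhedral cones on each of which $\sigma$ is an orthogonal linear map. Examples are the identity, the entrywise absolute value, and GroupSort [18].
- **A3:** The loss is differentiable away from zero, satisfies $\mathcal D(tx)=\mathcal D(x)$ for $t>0$, and has $g_L\ne0$ almost surely. The invariance holds whenever the output is normalized before it is compared with the label.

### 3.1 Reduction to a chain of rotations

Put $N=n-1$. Since $\sigma'(z_i)z_i=x_i$, we have $g_{i-1}^\top x_{i-1}=g_i^\top x_i$. By A3 this number is zero for $i=L$, so $g_i\in x_i^\perp$ for all $i$. Moreover, $\sigma'(z_i)^\top$ maps $x_i^\perp$ into $z_i^\perp$, and $W_i^\top$ maps $z_i^\perp$ onto $x_{i-1}^\perp$.

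Condition on the public data. They depend on $W_i$ only through $W_ix_{i-1}$. The restrictions $W_i^\top:z_i^\perp\to x_{i-1}^\perp$ are therefore independent uniformly distributed isometries, and each determines its $W_i$.

Number the layers from the output by $j=L+1-i$, and choose orthonormal bases of these hyperplanes. The coordinate vector $v_j$ of $g_{L-j}/|g_L|$ satisfies
$$v_j=U_jA_jv_{j-1}.\tag{1}$$
Here $v_0$ and the $A_j$ are known, and the $U_j$ are independent and Haar distributed on $O(N)$. Under A2 the matrix $A_j$ is orthogonal, and we absorb it into $U_j$.

To study $g_{L-d}$ we also condition on $W_1,\dots,W_{L-d}$. The messages of those layers become functions of the other messages and can be deleted. We are left with a deterministic protocol among $d$ *players*, where player $j$ knows $U_j$ and
$$v_j=U_jv_{j-1},\qquad |v_0|=1.$$
In a sweep the players write in the order $d,d-1,\dots,1$.

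The conditional probability of each bit depends on only one matrix. Thus, given any finite history of positive probability, the $U_j$ are independent, with laws $\mu_j$ of bounded density. This remains true for the randomized bits that we add below. Given the history, define
$$M_j=\mathbb E_{\mu_j}U_j,\qquad \Gamma_j=I-M_j^\top M_j,\qquad \Psi_j=-\ln\det\Gamma_j .$$
Then $\Gamma_j=\mathbb E_{\mu_j}(U_j-M_j)^\top(U_j-M_j)\succ0$ and $\|M_j\|_F^2\le\Psi_j$.

The conditional mean of $v_j$ is $m_j=M_j\cdots M_1v_0$, and we call its conditional covariance $\Sigma_j$. Put
$$q_j=m_{j-1}^\top\Gamma_jm_{j-1}=|m_{j-1}|^2-|m_j|^2\ge0.$$

We write $\partial X$ for the *drift* of a quantity $X$, that is, its expected change at the next bit given the history. Conditional means have zero drift, so $\partial|m_l|^2\ge0$ for every $l$. A bit of player $j$ changes only $\mu_j$. If it changes $M_j$ by $\Delta$, then
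$$\partial\Gamma_j=-\mathbb E[\Delta^\top\Delta]\preceq0.\tag{2}$$

### 3.2 Keeping the uncertainty spread out

Let $H(\mu)$ be the relative entropy of $\mu$ with respect to Haar measure.

**Lemma 1.** *Let $N\ge2$, and let $\mu$ be a law on $O(N)$ with bounded density and mean $M$. Then $H(\mu)\ge-\frac N8\ln\det(I-M^\top M)$.*

*Proof.* If $u$ is uniform on the sphere $S^r$, $r\ge1$, and $|a|<1$, then
$$\mathbb E\left(\frac{\sqrt{1-|a|^2}}{1-a^\top u}\right)^{r}=1.\tag{3}$$
Indeed, the component $t$ of $u$ along $a$ has density proportional to $(1-t^2)^{r/2-1}$. The substitution $t'=(t-|a|)/(1-|a|t)$ turns the integral in (3) into the integral of this density.

By invariance of Haar measure, we may assume $M=\operatorname{diag}(s_1,\dots,s_N)$ with $1>s_1\ge\dots\ge s_N\ge0$. Set
$$Z(U)=\prod_{l=1}^{N-1}\left(\frac{\sqrt{1-s_l^2}}{1-s_lU_{ll}}\right)^{N-l}.$$
Under Haar measure, column $l$ is uniform on the sphere $S^{N-l}$ orthogonal to the earlier columns. Apply (3), with $a$ equal to $s_l$ times the projection of the $l$-th coordinate vector onto the span of that sphere. Since $|a|\le s_l$, factor $l$ has conditional mean at most one. Hence $Z$ has Haar mean at most one.

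The variational inequality for relative entropy and Jensen's inequality now give
$$H(\mu)\ge\mathbb E_\mu\ln Z\ge\sum_{l=1}^N\frac{N-l}{2}\ln\frac1{1-s_l^2}\ge\frac{N-1}{4}\sum_{l=1}^N\ln\frac1{1-s_l^2}.$$
The last step is Chebyshev's sum inequality. Finally, $(N-1)/4\ge N/8$. ∎

Call player $j$ *flat* if, for all unit vectors $x,y$,
$$\operatorname{Var}_{\mu_j}(y^\top U_jx)\le\frac{16}{N}\left(x^\top\Gamma_jx+\frac1d\right).\tag{4}$$
Initially the variance is $1/N$ and $\Gamma_j=I$, so all players are flat.

We extend the protocol as follows. After each original bit, its writer $j$ appends extra bits until it is flat again. For each extra bit, choose a pair $x,y$ violating (4) and put $f(U)=y^\top(U-M_j)x\in[-2,2]$. Using fresh randomness, write $\xi=\pm1$ with probabilities $\frac12(1\pm f(U_j)/2)$. The original protocol ignores these bits, so its output is unchanged.

**Lemma 2.** *If the original protocol has bounded length, the extended protocol has finite expected length. If player $j$ writes $B_j$ original bits, then at the end*
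$$\mathbb E\Psi_j\le\frac{16\ln2}{N}\,\mathbb EB_j .$$

*Proof.* When player $j$ writes, $\partial H(\mu_j)$ is the conditional mutual information between the bit and $U_j$. For an original bit it is at most $\ln2$. For every bit of player $j$, convexity of $-\ln\det$ and (2) give
$$\partial\Psi_j\ge\mathbb E\operatorname{tr}(\Delta\Gamma_j^{-1}\Delta^\top)\ge0.$$

Consider an extra bit, and let $s^2=\mathbb E_{\mu_j}f^2$. The new law is $(1+\xi f/2)\mu_j$. From $\ln(1+t)\le t$ we get $\partial H(\mu_j)\le s^2/4$. Also $y^\top\Delta x=\xi s^2/2$. By Cauchy–Schwarz and the failure of (4),
$$\partial\Psi_j\ge\mathbb E\,\frac{(y^\top\Delta x)^2}{x^\top\Gamma_jx}=\frac{s^4}{4\,x^\top\Gamma_jx}\ge\frac{16}{N}\cdot\frac{s^2}{4}.$$

Stop the extended protocol after at most $t$ bits. Let $X$ be the expected sum of $s^2/4$ over the extra bits of player $j$ up to that time. By Lemma 1,
$$16X\le N\,\mathbb E\Psi_j\le8\,\mathbb EH(\mu_j)\le8(\ln2\cdot\mathbb EB_j+X).$$
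Thus $X\le\ln2\cdot\mathbb EB_j$, and the claimed bound holds at time $t$. Every extra bit has $s^2>16/(Nd)$, so their expected number is bounded uniformly in $t$. Let $t\to\infty$ and apply Fatou's lemma. ∎

From now on, histories include the extra bits. By Lemma 2, the expected total change of any bounded quantity equals the expected sum of its drifts. Whenever a player writes, all other players are flat, and at the end every player is flat.

**Lemma 3.** *If players $1,\dots,j$ are flat, then $\Sigma_j\preceq\frac{32}{N}I$.*

*Proof.* Condition on the history. The terms of the telescoping sum
$$v_j-m_j=\sum_{l=1}^jU_j\cdots U_{l+1}(U_l-M_l)m_{l-1}\tag{5}$$
are uncorrelated, because term $l$ has mean zero given $U_{l+1},\dots,U_j$. For a unit vector $y$, the vector $(U_j\cdots U_{l+1})^\top y$ has length one and is independent of $U_l$. Hence (4) gives
$$y^\top\Sigma_jy\le\frac{16}N\sum_{l\le j}\left(q_l+\frac1d\right)\le\frac{32}N .\qquad∎$$

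At the end of the protocol, let $\hat v$ be any function of the history and of $U_{j+1},\dots,U_d$. It is conditionally independent of $v_j$, so Lemma 3 implies
$$\mathbb E\cos^2(\hat v,v_j)\le\mathbb E|m_j|^2+\frac{32}{N}.\tag{6}$$

### 3.3 Analysis for norm-preserving networks

It remains to bound $|m_d|^2$. For a parameter $h\ge0$, define
$$R_j=(I-\Gamma_j)(I+h\Gamma_j)^{-1},\qquad e_j=m_{j-1}^\top R_jm_{j-1}+\operatorname{tr}(R_j\Sigma_{j-1}).$$
Thus $e_j$ is the conditional mean of $v_{j-1}^\top R_jv_{j-1}$. For large $h$, the matrix $R_j$ counts only the directions in which $U_j$ is known with high precision. Initially $R_j=0$, and always
$$0\preceq R_j\preceq I,\qquad I-R_j\preceq(1+h)\Gamma_j.\tag{7}$$

We have $\partial R_j\succeq0$. For $h=0$ this is (2). For $h>0$ it follows from (2) and the identity $R_j=\frac{1+h}{h}(I+h\Gamma_j)^{-1}-\frac1hI$, because matrix inversion is operator convex and reverses order.

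If another player writes, $R_j$ is unchanged, so $\partial e_j=0$ by the tower property. If player $j$ writes, the conditional law of $v_{j-1}$ is unchanged, and Lemma 3 gives
$$\partial e_j\le m_{j-1}^\top(\partial R_j)m_{j-1}+\frac{32}{N}\,\partial\operatorname{tr}R_j.\tag{8}$$

To record the order of communication, we keep a set $\mathcal P$ of marked players by patience sorting [19]. It starts empty. Just before an unmarked player $j$ writes, we mark $j$ and unmark the smallest marked player greater than $j$, if there is one.

By induction, the $r$-th smallest marked player ends a strictly increasing subsequence of writers of length $r$. Hence $|\mathcal P|\le\beta$, where $\beta$ is the length of the longest such subsequence. In the network, $\beta$ is the length of the longest *backward chain*: a sequence of messages, not necessarily consecutive, written by layers of strictly decreasing index.

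**Lemma 4.** *For any protocol with at most $B$ original bits, written in any order, the final state satisfies*
$$\mathbb E\sum_{j\in\{1,\dots,d\}\setminus\mathcal P}|m_j|^2\le\frac{355\,B}{N^2}.$$

*Proof.* Take $h=0$, so that $R_j=M_j^\top M_j$ and $e_j\ge|m_j|^2$. Consider
$$\Phi=\sum_je_j-\sum_{j\in\mathcal P}|m_j|^2-\frac{32}{N}\sum_j\operatorname{tr}R_j,$$
which starts at zero. Updating $\mathcal P$ cannot increase $\Phi$, because $|m_j|$ is nonincreasing in $j$.

When player $j$ writes, it is marked, and the first term on the right of (8) equals $\partial|m_j|^2$. All other $\partial|m_l|^2$ are nonnegative. Thus $\partial\Phi\le0$, and $\mathbb E\Phi\le0$ at the end. Now use $\operatorname{tr}R_j\le\Psi_j$, Lemma 2, and $32\cdot16\ln2<355$. ∎

For sweeps, a second application of (8) gains a logarithm. It accounts for the precision that a particle needs to cross many layers.

**Lemma 5.** *After $p\le d/2$ sweeps with $S$-bit messages,*
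$$\mathbb E|m_d|^2\le\frac{C\,pS}{N^2\ln(d/p)}.$$

*Proof.* Put $\kappa=355\,pS/N^2$. We have $B=dpS$. Also $\beta\le p$, since an increasing subsequence uses at most one writer from each sweep. Lemma 4 gives $\mathbb E|m_d|^2\le2\kappa$, which suffices if $p>d/4$.

Let $p\le d/4$ and $a=\lfloor d/2\rfloor$. At least $a-p\ge d/6$ of the players $1,\dots,a$ are unmarked, so Lemma 4 gives
$$\mathbb E|m_a|^2\le6\kappa.\tag{9}$$
Since $\partial|m_a|^2\ge0$, this also holds at the start of every sweep.

Now take $h=\sqrt{d/p}\ge2$. For $0<s\le1$,
$$\frac{1-s}{1+hs}\le\frac{2\ln(1/s)}{\ln h}.$$
Indeed, the right side is at least one if $s\le h^{-1/2}$, and otherwise the left side is at most $h^{-1/2}\ln(1/s)$. Hence $\operatorname{tr}R_j\le2\Psi_j/\ln h$. By Lemma 2, at the end,
$$\frac{32}{N}\,\mathbb E\operatorname{tr}R_j\le\frac{2\kappa}{\ln h}.\tag{10}$$

During a turn of player $j$, including its extra bits, $m_{j-1}$ is constant. By (7), the quantity $m_{j-1}^\top R_jm_{j-1}$ grows during the turn by at most $(1+h)q_j$, with $q_j$ taken at the start of the turn. Players $1,\dots,j$ have not yet written in the current sweep, so this is also the value of $q_j$ at the start of the sweep. At that time $\sum_{j>a}q_j\le|m_a|^2$.

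Summing (8) over all bits and using (9) and (10), we obtain
$$\mathbb E\sum_{j>a}e_j\le6\kappa(1+h)p+(d-a)\frac{2\kappa}{\ln h}.$$
On the other hand, (7) gives $e_j\ge|m_{j-1}|^2-(1+h)q_j$, and therefore
$$\sum_{j>a}e_j\ge(d-a)|m_d|^2-(1+h)|m_a|^2.$$
Since $d-a\ge d/2$, we conclude that
$$\mathbb E|m_d|^2\le\kappa\left(\frac{12(1+h)(p+1)}{d}+\frac2{\ln h}\right)\le\kappa\left(\frac{36}{h}+\frac2{\ln h}\right)\le\frac{76\,\kappa}{\ln(d/p)}.\qquad∎$$

These estimates yield the main result.

**Theorem 1.** *Assume A1–A3. Let $0\le i<L$, $d=L-i$, and $1\le p\le d/2$.*

*(a) Every forward-only method with parameters $(p,S)$ satisfies*
$$\mathbb E\cos^2(\hat g_i,g_i)\le\frac Cn+\frac{C\,pS}{n^2\ln(d/p)}.$$

*(b) If $k=\lfloor S/(nw)\rfloor\ge1$, then Algorithm 1 is such a method, and it satisfies*
$$\mathbb E\cos^2(\hat g_i,g_i)\ge\frac17\min\left\{1,\frac{pk}{n}\right\}.$$

*For $k\ge1$, Algorithm 1 is thus optimal within a factor $O(\log L)$. If in addition $i\le L/2$ and $p\le\sqrt L/4$, it is optimal within a universal constant factor.*

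*Proof.* Part (a) follows from Sec. 3.1, (6), and Lemma 5, after averaging over the conditioned data.

For (b), fix the weights and normalize $|g_L|=1$, so that every $g_i$ is a unit vector. Each rounding error has conditional mean zero and covariance at most $I/(4nL^2)$. As the $J_l$ are orthogonal,
$$\frac1nI\preceq\mathbb E\,\omega_l\omega_l^\top\preceq\frac5{4n}I\qquad(0\le l\le L).$$
Also $\mathbb E[\omega_L^\top g_L\mid\omega_i]=\omega_i^\top g_i$, so $\mathbb E\hat g_i=n\,\mathbb E[\omega_i\omega_i^\top]g_i$. Hence $\mathbb E\,\hat g_i^\top g_i\ge1$ and $|\mathbb E\hat g_i|\le5/4$.

The particles are independent and $|\omega_i|\le2$, so
$$\mathbb E|\hat g_i|^2\le|\mathbb E\hat g_i|^2+\frac{5n}{pk}.\tag{11}$$
By Cauchy–Schwarz, $1\le\mathbb E\cos^2(\hat g_i,g_i)\cdot\mathbb E|\hat g_i|^2$, which proves (b).

For the last statements, note that $S\le2knw$ and $1/n\le pk/n$. Always $\ln(d/p)\ge\ln2$. Under the additional conditions, $d/p\ge2\sqrt L$, so $\ln(d/p)\ge cw$. ∎

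### 3.4 Comparison to other methods

Theorem 1(a) applies to forward gradients, local losses, locally computed gradient guesses, and direct feedback [5–8], provided that every sweep since initialization is counted. It also covers a single processor that reads the layers in order $p$ times and carries $S$ bits from one layer to the next.

A round in which all layers broadcast simultaneously can be simulated by a sweep. The bound therefore also limits layer-parallel schemes, such as those of [20], when they are applied to our networks. Some restriction on $p$ is necessary, because with $d$ sweeps the gradient can be handed down one layer per sweep.

For stochastic gradient methods, the relevant quantity is often the variance. Assume A1–A3 and $p\le L/2$, and suppose that $\hat g_0$ is unbiased for every choice of weights and has finite relative second moment. Conditioning on the history and applying Cauchy–Schwarz gives
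$$1=\mathbb E\frac{\hat g_0^\top g_0}{|g_0|^2}\le\left(\mathbb E\frac{|\hat g_0|^2}{|g_0|^2}\right)^{1/2}\left(\mathbb E|m_L|^2\right)^{1/2}.$$
By Lemma 5,
$$\mathbb E\frac{|\hat g_0|^2}{|g_0|^2}\ge\frac{c\,n^2\ln(L/p)}{pS}.$$
Algorithm 1 is unbiased for $i=0$, and by (11) it achieves at most $1+5n/(pk)$.

The obstruction also affects optimization, even in the strongly convex setting analyzed in [3].

**Example 1.** Let the $W_i$ be as in A1, let $b$ be a known unit vector, and start at $\theta=0$ with
$$\phi(\theta)=\tfrac12|W_L\cdots W_1\theta-b|^2=\tfrac12|\theta-\theta^*|^2,\qquad\theta^*=W_1^\top\cdots W_L^\top b.$$
The Hessian is the identity, and one backward pass finds the minimizer.

The public activations are all zero, and finding $\theta^*$ is the chain problem with $N=n$ and $d=L$. The conditional mean minimizes the expected squared error. By Lemma 5, every point $\hat\theta$ computed from the board after $p\le L/2$ sweeps satisfies
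$$\mathbb E\phi(\hat\theta)\ge\left(1-\frac{C\,pS}{n^2\ln(L/p)}\right)\phi(0).$$
By (11), the EnKF step $\hat\theta=-\frac{pk}{pk+5n}\hat g_0$ achieves
$$\mathbb E\phi(\hat\theta)\le\left(1-\frac{pk}{pk+5n}\right)\phi(0).$$
In particular, if $L\ge4n^2$ and $S=knw$ with $1\le k\le n$, then $\Theta(n/k)$ sweeps are necessary and sufficient to halve the expected loss.

## 4 Extensions

### 4.1 Allowing the method to look back

Lemma 4 does not require forward sweeps. It therefore also bounds what partial backward passes can achieve.

**Theorem 2.** *Assume A1–A3. Consider a layer-local method that writes at most $B$ bits in an adaptively chosen order, and let $\beta$ be the length of its longest backward chain. For the full weight gradient $G=(G_1,\dots,G_L)$,*
$$\mathbb E\cos^2(\hat G,G)\le\frac{1+\mathbb E\beta}{L}+\frac{32}{n-1}+\frac{355\,B}{L(n-1)^2}.$$
*If $\beta\le L-r$ on every run, where $r\ge1$, then*
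$$\mathbb E\cos^2(\hat g_0,g_0)\le\frac{32}{n-1}+\frac{355\,B}{r(n-1)^2}.$$

*Proof.* Use all $d=L$ players. The blocks $G_i$ have equal Frobenius norms, so Cauchy–Schwarz gives $\cos^2(\hat G,G)\le\frac1L\sum_i\cos^2(\hat G_i,G_i)$. Moreover,
$$\cos^2(\hat G_i,G_i)\le\cos^2\big(\sigma'(z_i)\hat G_ix_{i-1},\,g_i\big).$$
By (6), it suffices to bound $\mathbb E\sum_{j=0}^{L-1}|m_j|^2$. The term $j=0$ contributes one, the marked players contribute at most $\mathbb E\beta$, and Lemma 4 bounds the rest.

For the second claim, at least $r$ players are unmarked, and each of them has $|m_j|\ge|m_L|$. Apply Lemma 4 and (6). ∎

Thus, for large $n$, a method with constant alignment with $g_0$ and no backward chain longer than $L/2$ must write $\Omega(Ln^2)$ bits. This is a constant number of bits for every weight in the network.

### 4.2 ReLU networks

ReLU violates A2, since its Jacobians are projections. Lemma 2 still applies, and we combine it with a round-by-round argument of the kind used for pointer chasing [12].

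**Theorem 3.** *Assume A1, let $\sigma(z)=\max(z,0)$ entrywise, and let $\mathcal D$ be scale invariant and differentiable away from zero. Set all gradients to zero if $x_L=0$. If $1\le p<L-i$ and $S\ge n$, then every forward-only method with parameters $(p,S)$ satisfies*
$$\mathbb E\cos^2(\hat g_i,g_i)\le\frac{C\,p^5S}{n^2}.$$

*Proof.* We may assume that $n$ is large and $p^5\le n$, since otherwise the bound exceeds one.

*Step 1: reduction.* Put $d=p+1$. Condition on the public data, with $x_L\ne0$, and on all weights except those of layers $i+d,\dots,i+1$. Call these layers players $1,\dots,d$.

The derivation of (1) remains valid. Now $A_j$ is a partial isometry whose rank is one less than the number of active units in its layer. For a nonzero layer input, that number is binomial with parameters $n$ and $1/2$. Except on an event of probability at most $de^{-cn}$, all $d$ ranks are therefore at least $N/4$.

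Rescaling does not change angles, so we may assume $\|A_j\|_F^2=N$ and $\|A_j\|\le2$. If $A_1v_0=0$, there is nothing to prove. Otherwise replace $v_0$ by $A_1v_0/|A_1v_0|$ and $A_1$ by $I$. Write $T_j=U_jA_j$ and $T_{j:l}=T_j\cdots T_l$, with empty products equal to $I$. Extend the protocol as in Sec. 3.2. The conditional means now satisfy $m_j=M_jA_jm_{j-1}$.

*Step 2: moments.* For a standard Gaussian vector $\zeta$ and $Y=|A_j\zeta|^2$, integration by parts gives $\mathbb EY^{l+1}\le(N+8l)\mathbb EY^l$. Also $\mathbb E|\zeta|^{2r}\ge N^r$. Hence a uniform unit vector $u$ satisfies $\mathbb E|A_ju|^{2r}\le e^{4r^2/N}$ for integers $r\ge1$.

Each $U_j$ makes the direction uniform again. For $u$ independent of the matrices, both $\mathbb E|v_j|^{2r}$ and $\mathbb E|T_{j:l}u|^{2r}$ are therefore at most $e^{4r^2d/N}$. For a fixed matrix $T$ and $r\le N$,
$$\mathbb E|Tu|^{2r}\ge\|T\|^{2r}\,\mathbb Eu_1^{2r}=\|T\|^{2r}\prod_{l=0}^{r-1}\frac{2l+1}{N+2l}\ge\|T\|^{2r}\left(\frac r{9N}\right)^r.$$
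Write $[X]_r=(\mathbb EX^r)^{1/r}$ and choose $r=\lfloor N/d\rfloor\ge3\ln N$. Then
$$\big[|v_j|^2\big]_r\le C,\qquad\big[\|T_{j:l}\|^2\big]_r\le Cd.\tag{12}$$
We also have $\mathbb E|v_d|^2=1$ and $\mathbb E|v_d|^4\le e^{16d/N}$. By Chebyshev's inequality, $\mathbb P(|v_d|^2<1/2)\le Cd/N$.

*Step 3: covariance.* Term $l$ in (5) becomes $T_{j:l+1}(U_l-M_l)A_lm_{l-1}$. If players $1,\dots,j$ are flat, then (4), conditional independence, and Jensen's inequality give
$$\|\Sigma_j\|\le\frac{128}{N}\sum_{l\le j}\mathbb E\big[\|T_{j:l+1}\|^2|v_{l-1}|^2\,\big|\,\text{history}\big].\tag{13}$$
In particular, $\mathbb E\|\Sigma_d\|\le Cd^2/N$ at the end.

*Step 4: one sweep.* Let $m_j(t)$ be the conditional mean after $t$ sweeps, and put
$$V_t=\mathbb E|T_{d:t+2}\,m_{t+1}(t)|^2 .$$
Then $V_0=0$ and $V_p=\mathbb E|m_d(p)|^2$.

Fix $1\le t\le p$ and put $j=t+1$. Take $M_j$ and $\Sigma_{j-1}$ at the end of player $j$'s turn in sweep $t$. The matrix $M_j$ does not change again in that sweep. Jensen's inequality, conditional on the history at the end of the sweep, gives
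$$V_t\le\mathbb E|T_{d:j+1}M_jA_jv_{j-1}|^2.$$
Now condition on the history at the end of player $j$'s turn. At that time $v_{j-1}$ still has mean $m_{j-1}(t-1)$, and it is independent of $T_{d:j+1}$. Thus
$$V_t\le\mathbb E|T_{d:j+1}M_jA_j\,m_{j-1}(t-1)|^2+4\,\mathbb E\big[\|T_{d:j+1}\|^2\|M_j\|_F^2\|\Sigma_{j-1}\|\big].$$
By Jensen's inequality, replacing $M_j$ with $U_j$ can only increase the first term, which then becomes $V_{t-1}$. By (13) and conditional independence, the second term is at most $\frac CN\sum_{l<j}\mathbb E[XY_l]$, where
$$X=\|M_j\|_F^2,\qquad Y_l=\|T_{d:j+1}\|^2\,\|T_{j-1:l+1}\|^2\,|v_{l-1}|^2.$$

We have $X\le N$. Since $\|M_j\|_F^2$ has nonnegative drift, Lemma 2 gives $\mathbb EX\le s$ for $s=12pS/N\ge1$. With $\rho=r/3\ge\ln N$, Hölder's inequality and (12) give
$$\mathbb E[XY_l]\le N^{1/\rho}s^{1-1/\rho}[Y_l]_\rho\le Cd^2s.$$
Therefore $V_t\le V_{t-1}+Cd^3pS/N^2$, and $V_p\le Cp^5S/N^2$.

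*Step 5: conclusion.* Any estimate $\hat v$ determined by the final history satisfies
$$\mathbb E\cos^2(\hat v,v_d)\le2V_p+2\,\mathbb E\|\Sigma_d\|+\mathbb P(|v_d|^2<1/2).$$
Since $S\ge n$, each term is at most $Cp^5S/n^2$, and so is the exceptional probability from Step 1. ∎

At fixed depth and large width, a ReLU network thus also needs messages of order $n^2$ bits for constant alignment, unless there are enough sweeps to simulate a backward pass.

## 5 Conclusions

For deep norm-preserving networks with random orthogonal weights, the alignment $pk/n$ of the EnKF is the true cost of avoiding back propagation. In the lower half of the network and for $p\le\sqrt L/4$, access to the local weights, unlimited local computation, and adaptive messages improve it by at most a constant factor. We have not tried to optimize that constant.

The results concern one input and dense layers with random weights. They do not cover trained networks, large batches, or convolutions, whose weights can be sent in few bits. Two quantitative questions remain open. For $p$ between $\sqrt L/4$ and $L/2$, the two bounds of Theorem 1 for the input gradient differ by a factor of order at most $\log L/\log(L/p)$. For ReLU networks, we have not determined the correct power of $p$ or whether the EnKF is optimal.

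## References

1. D. Rumelhart, G. Hinton, R. Williams. Learning representations by back-propagating errors. *Nature* 323, 1986.
2. N. Kovachki, A. Stuart. Ensemble Kalman inversion: a derivative-free technique for machine learning tasks. *Inverse Problems* 35, 2019.
3. E. Haber, F. Lucka, L. Ruthotto. Never look back – A modified EnKF method and its application to the training of neural networks without back propagation. arXiv:1805.08034, 2018.
4. J. Latz, A. Leroy, C. Schillings, S. Weissmann. Ensemble Kalman optimisation: breaking the subspace property. arXiv:2612.13136, 2026.
5. A. G. Baydin, B. Pearlmutter, D. Syme, F. Wood, P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.
6. M. Ren, S. Kornblith, R. Liao, G. Hinton. Scaling forward gradient with local losses. *ICLR*, 2023.
7. U. Singhal et al. How to guess a gradient. arXiv:2312.04709, 2023.
8. A. Nøkland. Direct feedback alignment provides learning in deep neural networks. *NeurIPS*, 2016.
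9. K. Panchal, S. Choudhary, Y. Brun, H. Guan. Memory savings at what cost? A study of alternatives to backpropagation. *ICML*, 2026. arXiv:2506.21833.
10. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
11. D. Halikias, M. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
12. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
13. A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.* 29, 2020.
14. S. Assadi, Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. arXiv:2104.04908, 2021.
15. A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
16. U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.
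17. Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
18. C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
19. D. Aldous, P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik–Deift–Johansson theorem. *Bull. Amer. Math. Soc.* 36, 1999.
20. S. Günther, L. Ruthotto, J. Schroder, E. Cyr, N. Gauger. Layer-parallel training of deep residual neural networks. *SIAM J. Math. Data Sci.* 2, 2020.
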